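# Sharp Buffer Widths for Distributed Spline Smoothing of Irregular Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain decomposition smoothers fit a spline on each subregion, enlarged by a buffer, and paste the fits together. We determine the worst-case cost of a finite buffer for Duchon's smoothing splines on $\mathbb R^d$, $d\ge2$, of every real order $\nu+d/2$, $\nu>0$. Let $h$ be a radius within which the target has enough observations to average out the noise and, if $\nu\ge1$, to determine polynomials of degree $\lfloor\nu\rfloor$ stably. Nothing else is assumed about the design. Discarding all data beyond distance $Lh$ multiplies the pointwise linear minimax risk by at most $1+CL^{-2\,\mathrm{dist}(\nu,\mathbb Z)}$ for noninteger $\nu$, and by at most $1+C/\log L$ for integer $\nu$. Both rates are attained. For the Hessian penalty, a relative loss $\epsilon$ therefore requires, in the worst case, $L$ of order $1/\epsilon$ in three dimensions, but $L$ exponential in $1/\epsilon$ in the plane. The same bounds hold for Matérn kriging when the buffer does not exceed the range parameter. In three dimensions, leaving linear functions unpenalized in the local fits can double the risk, however wide the buffer is.

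**Keywords:** Distributed learning; Domain decomposition; Irregular design; Screening effect; Thin plate splines.

## 1. Introduction

Point clouds from scanners and medical images are often too large for a single spline fit. Wang et al. (2025) address this by domain decomposition (DDC). Each worker fits a penalized spline on one subregion and a surrounding buffer, and the fits are combined in one round of communication. Their theory gives the global rate of convergence when the design density is bounded above and below. In their simulations, however, the distributed fit falls behind the global fit when a large block of data is missing, and they advise widening the buffer where needed.

This leaves two questions. First, can a buffer chosen from the nearby design points alone reproduce the global fit, whatever the rest of the cloud looks like? Second, how wide must it be? We study them in the model
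$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with fixed points $X_i\in\mathbb R^d$. The points may form clusters, surround holes, or coincide.

The known localization bounds concern evenly spread points. For quasi-uniform designs and kernels of integer order, Lagrange functions decay exponentially (Hangelbroek, Narcowich, and Ward 2010). Schäfer, Katzfuss, and Owhadi (2021) obtain exponentially accurate local conditioning for noiseless data, integer order and Dirichlet boundary conditions. Their constants depend on the homogeneity of the design, and they observe weaker localization for irregular points and at the fringe of the data. In geostatistics the phenomenon is called the screening effect. Stein (2002) proves it asymptotically on lattices, and Stein (2011) studies it for a fixed configuration shrinking to the target. None of these results is uniform over designs.

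This article answers both questions. For a penalty of order $s=\nu+d/2$, put
$$\alpha=\mathrm{dist}(\nu,\mathbb Z),\qquad 
\psi(L)=\begin{cases}L^{-2\alpha},&\nu\notin\mathbb Z,\\ 1/\log L,&\nu\in\mathbb Z.\end{cases}\tag{2}$$
We show that a buffer of $L$ local scales has worst-case relative excess risk of exact order $\psi(L)$. The result is nonasymptotic and concerns the penalty integrated over $\mathbb R^d$. For $\nu<1$, which includes the Hessian penalty in 3D, it applies to every point cloud, with a constant depending only on $d$ and $\nu$. For $\nu\ge1$, the constant also depends on how stably the nearby points determine polynomials of degree $\lfloor\nu\rfloor$.

The proof adapts the method of weighted positivity from elliptic boundary regularity. Mayboroda and Maz'ya (2009, 2014) developed it in log-polar coordinates for integer powers of the Laplacian on arbitrary domains, where odd and even dimensions also behave differently. Eilertsen (2000) treated fractional powers below $d/2$. We need it for every real power above $d/2$, at the endpoint weight, and in a dual form that controls the polynomial moments of the smoothing weights (Lemma 4).

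Section 2 reviews the global estimator. Section 3 presents the distributed estimator and the main results. Section 4 gives exact examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. An Overview of Global Spline Smoothing

### 2.1. The Roughness Penalty

Fix $d\ge2$ and $\nu>0$, and let $s=\nu+d/2$ and $k=\lfloor\nu\rfloor$. Write $\mathcal P_k$ for the polynomials of degree at most $k$, and $B_R(x)$ for the closed ball. For a function $g$, and for a finitely supported measure $e=\sum e_i\delta_{x_i}$ that annihilates $\mathcal P_k$, define
$$\mathcal E(g)=\frac1{(2\pi)^d}\int|\xi|^{2s}|\hat g|^2d\xi,\qquad Q(e)=\frac1{(2\pi)^d}\int|\xi|^{-2s}|\hat e|^2d\xi .$$
We also write $Q(\cdot,\cdot)$ for the bilinear form. It is standard that $Q(e)=\sum e_ie_jG(x_i-x_j)$. Here $G$ is a nonzero multiple of $|x|^{2\nu}$ if $\nu\notin\mathbb Z$, and of $|x|^{2\nu}\log|x|$ if $\nu\in\mathbb Z$ (Wendland 2005, chap. 8).

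For $s=2$ we have $\mathcal E(g)=\int|D^2g|^2$, the whole-space version of the penalty of Wang et al. (2025). In the plane this gives $\nu=1$. In 3D it gives $\nu=1/2$, $k=0$ and $G(x)=-|x|/(8\pi)$.

### 2.2. Global Estimators and Their Risk

Fix numbers $\lambda_i\ge0$ and a target $x$. We identify $w\in\mathbb R^n$ with the measure $\sum w_i\delta_{X_i}$, and call $w$ *feasible* if $w(p)=p(x)$ for all $p\in\mathcal P_k$. For feasible $w$ let
$$\mathcal R(w)=Q(\delta_x-w)+\sum_i\lambda_iw_i^2 .\tag{3}$$
Let $w^{\rm G}$ be a minimizer, $V=\mathcal R(w^{\rm G})$, and $\hat m^{\rm G}(x)=\sum w_i^{\rm G}Y_i$.

This estimator is the smoothing spline of Duchon (1977), with null space $\mathcal P_k$, for the criterion $\sum\lambda_i^{-1}\{Y_i-g(X_i)\}^2+\mathcal E(g)$. It is also the intrinsic kriging predictor of Matheron (1973). The choice $\lambda_i=\lambda$ gives ordinary penalized least squares, and $\lambda_i=0$ gives interpolation.

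Let $\mathcal M=\{g+p: g\in H^s(\mathbb R^d),\ \mathcal E(g)\le M^2,\ p\in\mathcal P_k\}$. Suppose that the errors are uncorrelated and standardized, and that $\sigma^2(X_i)=M^2\lambda_i$. By the Cauchy–Schwarz inequality, the largest mean squared error of $\sum w_iY_i$ over $\mathcal M$ is $M^2\mathcal R(w)$ if $w$ is feasible. It is infinite otherwise. Thus $M^2V$ is the linear minimax risk at $x$ for the given design; compare Li (1982).

Finally, let $V_R$ be the minimum of (3) over feasible weights that vanish for $X_i\notin B_R(x)$. The ratio $V_R/V$ is the price of using only the data within distance $R$.

## 3. Nonparametric Distributed Learning on Irregular Designs

### 3.1. DDC with Design-Adapted Buffers

We call $h>0$ a *local scale* at $x$ if some nonempty index set $I$ satisfies the following conditions.

**(A1)** For all $i\in I$, $X_i\in B_h(x)$ and $\lambda_i\le|I|\,h^{2\nu}$.

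**(A2)** For all $p\in\mathcal P_k$, $\ \sup_{B_h(x)}p^2\le\Lambda|I|^{-1}\sum_{i\in I}p(X_i)^2$.

Condition (A1) says that averaging over $I$ reduces the variance to the level of the squared bias. Condition (A2) holds automatically, with $\Lambda=1$, when $\nu<1$. For $\nu\ge1$ some such condition is needed, since otherwise $V_R$ can be infinite while $V$ is finite.

> **Algorithm 1.**
> **Inputs:** the data, a local scale $h(x)$ for each target $x$, and a buffer factor $L\ge2$.
>
> **Step 1.** Choose subregions $\omega_j$ and functions $\phi_j\ge0$ with $\sum\phi_j=1$, such that $B_{Lh(x)}(x)\subset\omega_j$ whenever $\phi_j(x)>0$.
>
> **Step 2.** In parallel, worker $j$ computes the estimator $\hat m_j$ of Section 2.2 from the data in $\omega_j$.
>
> **Step 3.** Return $\hat m^{\rm D}=\sum_j\phi_j\hat m_j$.

### 3.2. Properties of the Distributed Estimator

Throughout, $C$ and $c$ denote positive constants that depend only on $d$, $\nu$ and $\Lambda$.

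**Theorem 1.** *For every design, all $\lambda_i\ge0$, every $x$ and $h$ satisfying (A1)–(A2), and every $R\ge2h$,*
$$V\le V_R\le\{1+C\psi(R/h)\}\,V .\tag{4}$$
*Moreover, $V\le Ch^{2\nu}$.*

The statistical consequence uses one more assumption.

**(A3)** The $\varepsilon_i$ are uncorrelated with mean zero and variance one, and $\sigma^2(X_i)\le M^2\lambda_i$.

**Corollary 1.** *Under (A1)–(A3), for every $m\in\mathcal M$,*
$$E\{\hat m^{\rm D}(x)-m(x)\}^2\le\{1+C\psi(L)\}M^2V,\qquad E\{\hat m^{\rm D}(x)-\hat m^{\rm G}(x)\}^2\le C\psi(L)M^2V .$$

The next theorem shows that the rate cannot be improved for any $d$ or $\nu$.

**Theorem 2.** *There is $\Lambda=\Lambda(d,\nu)$ with the following property. For every $L\ge2$ and $\lambda\ge0$, there are a design, a target and a local scale $h$ such that, with $\lambda_i=\lambda$,*
$$V_{Lh}\ge\{1+c\psi(L)\}\,V .$$

**Remark 1.** The smallest buffer factor that guarantees a relative loss $\epsilon$ is therefore of order $\epsilon^{-1/(2\alpha)}$ for noninteger $\nu$, and is $\exp\{\Theta(1/\epsilon)\}$ for integer $\nu$. The order depends only on the fractional part of $\nu$. For integer $s$, it is $1/\epsilon$ in odd dimensions and exponential in even dimensions.

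The same law governs Matérn kriging. Consider a centered Gaussian field with spectral density $(2\pi)^{-d}(\kappa^2+|\xi|^2)^{-s}$, observed with independent Gaussian errors of variances $\lambda_i$. Let $V^\kappa$ be its conditional variance at $x$ given all the data, and $V_R^\kappa$ its conditional variance given the data in $B_R(x)$.

**Theorem 3.** *Under (A1)–(A2), for $2h\le R\le1/\kappa$,*
$$V^\kappa\le V^\kappa_R\le\{1+C\psi(R/h)\}\,V^\kappa .$$
*For each design in Theorem 2, $V^\kappa_{Lh}\ge\{1+c\psi(L)\}V^\kappa$ for all sufficiently small $\kappa$.*

In this Gaussian setting the lower bound applies to all predictors that use only the buffered data, including nonlinear ones.

Our last result returns to the 3D Hessian penalty. It concerns signals that are smooth only within a domain $\Omega$, so that they may jump across gaps in $\Omega$.

**Corollary 2.** *Let $d=3$ and $s=2$, assume (A1) and (A3), and let $R\ge2h$. Let $\Omega$ be any open set containing the design and $B_{2R}(x)$, and let $\hat m_R$ be the fit to the data in $B_R(x)$. If $\int_\Omega|D^2m|^2\le M^2$, then*
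$$\big[E\{\hat m_R(x)-m(x)\}^2\big]^{1/2}\le M\{(1+Ch/R)V\}^{1/2}+Ch|\bar g|,$$
*where $\bar g$ is the average of $\nabla m$ over $B_{2R}(x)\setminus B_R(x)$.*

**Remark 2.** This class of signals contains the restrictions of $\mathcal M$. So when $\sigma^2(X_i)=M^2\lambda_i$, no linear estimator on $\Omega$ has worst-case risk below $M^2V$. For the scale (5) below, $V$ is of order $h$, and the slope term is of smaller order as $h\to0$ with $|\bar g|/M$ bounded.

### 3.3. Implementation Details

*Selection of the local scale.* Let $\nu<1$ and $\lambda_i=\lambda>0$, and let $r_j(x)$ be the distance from $x$ to its $j$th nearest design point. The smallest local scale is
$$h(x)=\min_{1\le j\le n}\max\{r_j(x),\,(\lambda/j)^{1/(2\nu)}\}.\tag{5}$$

*Selection of subregions.* For each integer $j$, group the targets with $2^{j-1}<h(x)\le2^j$ by the half-open grid cubes of side $L2^j$. Use the concentric tripled cubes as subregions, and the indicators of the groups as the functions in Step 1. Each observation is then sent to at most $3^d$ workers per dyadic scale that occurs, whatever the value of $L$.

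## 4. Exact Examples

Take $d=3$, $s=2$, $x=0$ and noiseless data, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the coordinate vectors. For measures on a line, $Q$ is the variance form of a Brownian motion with variance $1/(4\pi)$ per unit length.

*The cost of a gap.* For the design $\{\mathbf e_1,-T\mathbf e_1\}$ with $T>R\ge2$, we have $V_R=1/(4\pi)$ and $V=T/\{4\pi(T+1)\}$. Hence $V_R/V=1+1/T$.

*The cost of unpenalized slopes.* Now add the points $2\mathbf e_1$, $\mathbf e_1+\mathbf e_2$ and $\mathbf e_1+\mathbf e_3$. Consider a local fit that leaves all affine functions unpenalized, as the local fits of Wang et al. (2025) do. It returns the affine interpolant of the four nearby points. Its error measure is $\delta_0-2\delta_{\mathbf e_1}+\delta_{2\mathbf e_1}$, so $\mathcal R=1/(2\pi)$.

The global thin plate spline with unpenalized affine part minimizes $\mathcal R$ among weights that reproduce affine functions. Linear interpolation between $-T\mathbf e_1$ and $\mathbf e_1$ is one such rule, so this spline has $\mathcal R<1/(4\pi)$. The local risk is thus more than twice the global risk, however large $R$ is. The local fit of Section 2.2, whose polynomial part is a constant, has $\mathcal R\le1/(4\pi)$. This design is outside the assumptions of Wang et al. (2025), so it does not conflict with their theorems.

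## 5. Conclusions and Discussion

A buffer chosen from the nearby design points reproduces the global smoothing spline to any prescribed relative accuracy, and (2) gives the exact worst-case order of the loss. The exponential localization known for quasi-uniform designs does not survive gaps in the cloud.

Several matters remain open. We do not treat buffers that meet the boundary of a domain, the discretization error of splines on a fixed triangulation, or penalties selected from the responses. We also bound only the width of a buffer. The number of observations in it can be large when a sparse region borders a dense one.

## Appendix: Proofs

We take $x=0$ throughout.

### A.1. Log-polar coordinates

Let $\Upsilon_{lj}$ be real orthonormal spherical harmonics of degree $l$. For a finitely supported measure $y$ on $\mathbb R^d$, define measures on $\mathbb R$ by
$$y_{lj}=\sum_{x\ne0}y(\{x\})\,|x|^\nu\,\Upsilon_{lj}(x/|x|)\,\delta_{\log|x|},$$
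and put
$$f_l(z)=4^{-s}\frac{\Gamma(\frac{l-\nu+z}2)\,\Gamma(\frac{l-\nu-z}2)}{\Gamma(\frac{l+\nu+d+z}2)\,\Gamma(\frac{l+\nu+d-z}2)} .$$
The following is a dual form of the classical Mellin diagonalization of $(-\Delta)^s$; see Yafaev (1999).

**Lemma 1.** *If $e$ annihilates $\mathcal P_k$, then $Q(e)=\sum_{l,j}\frac1{2\pi}\int|\hat e_{lj}(\tau)|^2f_l(i\tau)\,d\tau$.*

*Proof.* Let $\mathcal J_l(r)=r^{1-d/2}J_{l+d/2-1}(r)$. The plane wave expansion gives $\hat e(r\omega)=(2\pi)^{d/2}\sum(-i)^lc_{lj}(r)\Upsilon_{lj}(\omega)$, where
$$c_{lj}(r)=\sum_xe(\{x\})\,\Upsilon_{lj}(x/|x|)\,\mathcal J_l(r|x|).$$
A mass at the origin contributes only a constant, for $l=0$. Hence $Q(e)=\sum\int_0^\infty c_{lj}^2r^{-2\nu-1}dr$.

Each $c_{lj}$ is bounded and is $O(r^{k+1})$ at zero. So $\int_0^\infty c_{lj}r^{-z-1}dr$ is analytic for $0<\Re z<k+1$. Split the integral at $r=1$ and continue each term meromorphically. The two halves of the constant term cancel. For the other terms, Weber's integral gives
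$$\int_0^\infty\mathcal J_l(r)r^{-z-1}dr=2^{-z-d/2}\frac{\Gamma(\frac{l-z}2)}{\Gamma(\frac{l+d+z}2)},\qquad \frac{1-d}2<\Re z<l .$$
The transform of $c_{lj}$ is therefore this ratio times $\sum_{x\neq0}e(\{x\})\Upsilon_{lj}(x/|x|)|x|^z$. Plancherel's theorem on the line $\Re z=\nu$ finishes the proof. ∎

Call $l$ *critical* if $\nu$ is an integer, $l\le\nu$, and $\nu-l$ is even. Put $F_l(z)=-z^2f_l(z)$ for critical $l$, and $F_l=f_l$ otherwise. Euler's product gives
$$F_l(z)=F_l(0)\,\frac{\prod_{j\ge0}(1-z^2/b_j^2)}{\prod_{j\ge0,\ a_j\ne0}(1-z^2/a_j^2)},\qquad a_j=|l-\nu+2j|,\quad b_j=l+\nu+d+2j,\tag{6}$$
with $F_l(0)>0$.

By Stirling's formula, $F_l(i\tau)\asymp(1+l^2+\tau^2)^{-s}$ uniformly over noncritical $l$. For critical $l$ we have $F_l(i\tau)\asymp(1+\tau^2)^{1-s}$, and in that case $s\ge2$. For fixed $l$, we also have $|\tau|^{2s}f_l(\beta+i\tau)\to1$ as $|\tau|\to\infty$, uniformly for bounded real $\beta$.

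For compactly supported finite measures on $\mathbb R$, define
$$K_l(t)=\frac1{2\pi}\int F_l(i\tau)e^{i\tau t}d\tau,\qquad[\mu,\tilde\mu]_l=\iint K_l(t-t')\,d\mu(t)\,d\tilde\mu(t').$$
For noncritical $l$, set $\langle\mu,\tilde\mu\rangle_l=[\mu,\tilde\mu]_l$. The resulting norm $\|\mu\|_l$ is dual to the norm
$$|v|_l^2=\frac1{2\pi}\int\frac{|\hat v|^2}{F_l(i\tau)}d\tau\asymp\|v\|_{H^s}^2+l^{2s}\|v\|_{L^2}^2 .$$

For critical $l$, let $\Phi_\mu(t)=\mu((t,\infty))$ for $t\ge0$, and $\Phi_\mu(t)=-\mu((-\infty,t])$ for $t<0$. This function has compact support, and
$$\mu(v)=\mu(1)v(0)+\int\Phi_\mu v'.\tag{7}$$
Set $\langle\mu,\tilde\mu\rangle_l=\mu(1)\tilde\mu(1)+[\Phi_\mu,\Phi_{\tilde\mu}]_l$. Now $\|\mu\|_l$ is dual to
$$|v|_l^2=v(0)^2+\frac1{2\pi}\int\frac{|\widehat{v'}|^2}{F_l(i\tau)}d\tau\asymp v(0)^2+\|v'\|_{H^{s-1}}^2 .$$

For finitely supported measures on $\mathbb R^d$, define
$$\langle y,\tilde y\rangle_*=\sum_{l,j}\langle y_{lj},\tilde y_{lj}\rangle_l .$$
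We have $\sum_j\Upsilon_{lj}^2\le C(1+l)^{d-2}$ and $K_l(0)\le C(1+l)^{1-2s}$. Since $2s>d$, the series converges, and $\sup_{|x|\le1}\|\delta_x\|_*\le C$.

If $e$ annihilates $\mathcal P_k$ and $l$ is critical, then $e_{lj}(1)=0$, because $|x|^\nu\Upsilon_{lj}\in\mathcal P_k$. In that case $|\hat\Phi_{e_{lj}}(\tau)|=|\hat e_{lj}(\tau)/\tau|$. Lemma 1 therefore gives
$$Q(\delta_0-w)=\|w\|_*^2\qquad\text{for feasible }w.\tag{8}$$

For a function $\varphi(t)$ with a limit at $-\infty$, let $\varphi y$ be the measure obtained by multiplying the mass at $x$ by $\varphi(\log|x|)$. Call a smooth such $\varphi$ a *multiplier of size $D$* if $|\varphi^{(j)}|\le D$ for $0\le j\le\lceil s\rceil$. When $\nu$ is an integer, require also that $|\varphi^{(j)}(t)|\le D/(1+|t|)$ for $1\le j\le\lceil s\rceil$.

**Lemma 2.** *For such $\varphi$, $\ |\varphi v|_l\le CD|v|_l$ for all $l$, and $\|\varphi y\|_*\le CD\|y\|_*$.*

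*Proof.* For noncritical $l$, multiplication by $\varphi$ is bounded on $H^s$ and on $L^2$. For critical $l$, write $(\varphi v)'=\varphi v'+\varphi'v$. The first term is bounded in $H^{s-1}$. Hardy's inequality gives $\|v/(1+|t|)\|_{L^2}\le C|v|_l$. By Leibniz's rule, the second term is then bounded in $H^{\lceil s\rceil-1}\subset H^{s-1}$. The bound for measures follows by duality. ∎

### A.2. Weighted positivity

**Lemma 3.** *Let $\beta=\alpha$ if $\nu\notin\mathbb Z$, and $\beta=1/4$ if $\nu\in\mathbb Z$. Then $\Re F_l(\beta+i\tau)>0$ for all $l$ and all $\tau\ne0$. If $\nu\notin\mathbb Z$ and $l\le k$, then $\Re F_l(\alpha+i\tau)\ge c(1+\tau^2)^{-s}$ for $\tau\neq0$.*

*Proof.* By symmetry take $\tau>0$. Let $P(t)=\tau/(t^2+\tau^2)$, so that $\int_0^\infty P=\pi/2$. For $a\ge\beta$,
$$\arg\{a^2-(\beta+i\tau)^2\}=-\int_{a-\beta}^{a+\beta}P .$$
By (6), an argument of $F_l(\beta+i\tau)$ is $\theta_1-\theta_2$, where
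$$\theta_1=\sum_{a_j\ne0}\int_{a_j-\beta}^{a_j+\beta}P,\qquad\theta_2=\sum_j\int_{b_j-\beta}^{b_j+\beta}P .$$
The $b_j$ are spaced by 2 and $\beta\le1/2$, so $0<\theta_2<\pi/2$. It suffices to show $\theta_1\le\pi/2$.

Suppose $\nu\notin\mathbb Z$. Each $a_j$ is at least $\alpha$. For $i\ne j$, the difference $a_i-a_j$ is either a nonzero even integer or an element of $\pm2\nu+2\mathbb Z$, so $|a_i-a_j|\ge2\alpha$. The intervals in $\theta_1$ are thus nonoverlapping subsets of $[0,\infty)$, and $\theta_1\le\pi/2$.

Suppose $\nu\in\mathbb Z$. The nonzero $a_j$ are positive integers, each occurring at most twice. Shift each repeated interval to the left by $1/2$. This increases its integral and makes the intervals nonoverlapping in $(0,\infty)$. So again $\theta_1\le\pi/2$.

For the lower bound, continuity and Stirling's formula cover $\tau$ bounded away from zero. If $\alpha$ is not a pole, then $F_l(\alpha)>0$ by (6), which covers small $\tau$. If $\alpha$ is a pole, then $|F_l(\alpha+i\tau)|\ge c/\tau$ and $\theta_2\asymp\tau$ for small $\tau$. The bound follows from $\cos(\theta_1-\theta_2)\ge\min(\sin\theta_2,\cos\theta_2)\ge c\tau$. ∎

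Shifting the contour in the definition of $K_l$ to $\Re z=\pm\beta$ gives
$$\cosh(\beta t)K_l(t)=\frac{\gamma_l}2+\frac1{2\pi}\int\Re F_l(\beta+i\tau)e^{i\tau t}d\tau,\tag{9}$$
where $\gamma_l=0$ if $\beta$ is not a pole of $F_l$, and $\gamma_l>0$ if it is. To verify the second case, note that the pole is simple and that $F_l>0$ on $[0,\beta)$. Hence $F_l-2\beta\gamma_l/(\beta^2-z^2)$ is analytic on the closed strip for some $\gamma_l>0$, and the contour shift applies to it. The subtracted term has kernel $\gamma_le^{-\beta|t|}$, and it satisfies (9) because
$$\cosh(\beta t)e^{-\beta|t|}=\tfrac12+\tfrac12e^{-2\beta|t|},\qquad\Re\frac{2\beta}{\beta^2-(\beta+i\tau)^2}=\frac{2\beta}{\tau^2+4\beta^2}.$$
With $\mu^\beta=e^{\beta t}\mu$, symmetrization and (9) give
$$[\mu,e^{2\beta t}\mu]_l=\frac{\gamma_l}2\mu^\beta(1)^2+\frac1{2\pi}\int|\widehat{\mu^\beta}|^2\,\Re F_l(\beta+i\tau)\,d\tau\ \ge0.\tag{10}$$

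Fix a smooth $\eta:\mathbb R\to[0,1]$ with $\eta=0$ on $(-\infty,0]$ and $\eta=1$ on $[1/2,\infty)$. Let $|p|=\sup_{B_1(0)}|p(x)|$. Define
$$A(t)=1+e^{2\alpha t}\quad(\nu\notin\mathbb Z),\qquad A(t)=C_0+\log(1+e^{t/2})\quad(\nu\in\mathbb Z).$$

**Lemma 4.** *For a suitable $C_0\ge1$, all finitely supported $y$ and all $p\in\mathcal P_k$,*
$$\langle y,Ay\rangle_*\ge\|y\|_*^2,\qquad|(\eta y)(p)|\le C|p|\,\|y\|_*,\qquad|(A\eta y)(p)|^2\le C|p|^2\langle y,Ay\rangle_* .$$

*Proof.* The space $\mathcal P_k$ is spanned by the polynomials $p=|x|^r\Upsilon_{lj}$ with $l\le r\le k$ and $r-l$ even. Write $\mu=y_{lj}$. Then $(\eta y)(p)=\mu(\eta e^{(r-\nu)t})$. The test function has finite norm $|\cdot|_l$, since either $r<\nu$, or $r=\nu$ and $l$ is critical. This proves the second inequality. For the other two, it suffices to prove
$$\langle\mu,A\mu\rangle_l\ge\|\mu\|_l^2\ \text{ for all }l,\qquad|\mu(A\eta e^{(r-\nu)t})|^2\le C\langle\mu,A\mu\rangle_l\ \text{ for }l,r\text{ as above}.\tag{11}$$

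*Case 1: $\nu\notin\mathbb Z$.* The first part of (11) follows from (10). For the second part, it remains to bound $\mu^\alpha(\eta e^{(\alpha+r-\nu)t})$. Note that $\alpha+r-\nu\le0$.

If this exponent is negative, the test function lies in $H^s$, and the integral in (10) gives the bound by Lemma 3. If it is zero, then $a_j=\alpha$ for $j=(r-l)/2$, so $\gamma_l>0$. Write
$$\mu^\alpha(\eta)=\mu^\alpha(1)-\mu\{e^{\alpha t}(1-\eta)\}.$$
The first term is controlled by the first term of (10), and the second is at most $C\|\mu\|_l$ in absolute value.

*Case 2: $\nu\in\mathbb Z$.* Put $E=e^{t/2}$ and $a=\log(1+E)$. We first pass from the weight $E$ to the weight $a$, by a device from the theory of matrix monotone functions (Kwong 1989). For $b>0$, let $\mu_b=\mu/(E+b)$. By (10),
$$[\mu,E\mu_b]_l=[E\mu_b,E\mu_b]_l+b[\mu_b,E\mu_b]_l\ge0 .$$
Since $a=\int_1^\infty E(E+b)^{-1}db/b$, we obtain
$$[\mu,a\mu]_l\ge0\tag{12}$$
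for every compactly supported finite measure $\mu$. This proves the first part of (11) for noncritical $l$.

Let $l$ be critical, and put $\Phi=\Phi_\mu$ and $v(t)=\mu(1)+\int_0^tK_l*\Phi$. By (7), $\langle\mu,\tilde\mu\rangle_l=\tilde\mu(v)$ and $|v|_l=\|\mu\|_l$. By (9), $v'$ decays exponentially, so $v$ has limits at $\pm\infty$. Also $v(t)^2\le C(1+|t|)\|\mu\|_l^2$. From (7) and (12),
$$\langle\mu,a\mu\rangle_l=\mu(av)=a(0)v(0)^2+[\Phi,a\Phi]_l+\int\Phi a'v\ \ge\int\Phi a'v .$$

Let $n_0=1/F_l(0)$ and $W(t)=\int_{-\infty}^t(\Phi-n_0v')$. Since $n_0\int v'=\int\Phi$, the function $W$ decays exponentially at both ends. Moreover,
$$|\hat W(\tau)|=|\tau|^{-1}|1-n_0F_l(i\tau)|\,|\hat\Phi(\tau)|\le C|\hat\Phi(\tau)|,$$
so $\|W\|_{H^{1-s}}\le C\|\mu\|_l$. Substitute $\Phi=n_0v'+W'$ and integrate by parts, using $a'(-\infty)=0$ and $a'(\infty)=1/2$:
$$\int\Phi a'v=\frac{n_0}4v(\infty)^2-\frac{n_0}2\int a''v^2-\int W(a'v)'\ \ge\ \frac{n_0}4v(\infty)^2-C_1\|\mu\|_l^2 .$$
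The last step uses the exponential decay of $a''$, and Lemma 2 for the multiplier $a'$. There are finitely many critical $l$, so one $C_1$ serves for all. With $C_0=C_1+1$,
$$\langle\mu,A\mu\rangle_l\ge\|\mu\|_l^2+\tfrac14n_0v(\infty)^2.\tag{13}$$
This completes the first part of (11).

If $r<\nu$, the function $A\eta e^{(r-\nu)t}$ has finite norm, and the second part follows from the first. If $r=\nu$, then $l$ is critical and $A\eta-a$ has finite norm. The same substitution gives
$$\mu(a)=a(0)v(0)+\frac{n_0}2v(\infty)-n_0\int a''v-\int Wa''=\frac{n_0}2v(\infty)+O(\|\mu\|_l).$$
Now (13) gives the second part of (11). ∎

### A.3. Proofs of Theorem 1 and Corollary 1

Dividing the design by $h$ and each $\lambda_i$ by $h^{2\nu}$ divides $\mathcal R$ by $h^{2\nu}$. So assume $h=1$. On $\mathbb R^n$ use the semidefinite form
$$\langle y,\tilde y\rangle=\langle y,\tilde y\rangle_*+\sum\lambda_iy_i\tilde y_i .$$
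Lemmas 2 and 4 remain true for this form. By (8), $\mathcal R(w)=\|w\|^2$ for feasible $w$.

*Step 1: nearby weights with prescribed moments.* Let $\Theta$ be a linear functional on $\mathcal P_k$, with dual norm $|\Theta|$. By (A2), there is $p_\Theta\in\mathcal P_k$ with
$$\Theta(p)=|I|^{-1}\sum_{i\in I}p_\Theta(X_i)p(X_i),\qquad|I|^{-1}\sum_{i\in I}p_\Theta(X_i)^2\le\Lambda|\Theta|^2 .$$
Put $z_i=p_\Theta(X_i)/|I|$ on $I$, and $z_i=0$ elsewhere. Then $\sum|z_i|\le\Lambda^{1/2}|\Theta|$, and $\sum\lambda_iz_i^2\le\Lambda|\Theta|^2$ by (A1). Hence
$$z(p)=\Theta(p)\ \text{ on }\mathcal P_k,\qquad\|z\|\le C|\Theta| .\tag{14}$$
Taking $\Theta(p)=p(0)$ shows that feasible weights exist and that $V\le C$.

*Step 2: the tail of the global weights.* Let $w=w^{\rm G}$. By Lagrange's rule, there is $q\in\mathcal P_k$ with $\langle w,y\rangle=y(q)$ for all $y\in\mathbb R^n$. Testing with (14) gives $|q|\le C\|w\|$. It also follows that
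$$\mathcal R(\tilde w)-V=\|\tilde w-w\|^2\qquad\text{for every feasible }\tilde w.\tag{15}$$

For $b\ge1$, put $\rho=A/(A+b)$, $y=w/(A+b)$ and $S^2=\langle y,Ay\rangle$. Since $w=Ay+by$ and $\rho w=Ay$,
$$\|\rho w\|^2+bS^2=\langle w,\rho w\rangle=\langle w,(1-\eta)\rho w\rangle+(A\eta y)(q).$$
On $t\le1/2$, the function $A$ is bounded and its derivatives decay exponentially as $t\to-\infty$. So $(1-\eta)\rho$ is a multiplier of size $C/b$. By Lemmas 2 and 4, the right side is at most $CV/b+CV^{1/2}S$. Absorbing the last term into $bS^2$ gives
$$\|\rho w\|^2\le CV/b .\tag{16}$$

*Step 3: truncation.* Let $b=A(\log R)/2$, and suppose first that $b\ge A(1/2)$. Put $\zeta=\eta(A/b-1)$. Then $\zeta=1$ for $t\ge\log R$, and $\zeta=0$ for $t\le1/2$.

We have $\zeta/\rho=g(A/b)$ with $g(u)=\eta(u-1)(1+1/u)$, and each $u^jg^{(j)}(u)$ is bounded. For $j\ge1$, we have $|A^{(j)}|\le CA$ if $\nu\notin\mathbb Z$, and $|A^{(j)}|\le CA/(1+t)$ on $t\ge0$ if $\nu\in\mathbb Z$. By the chain rule, $\zeta/\rho$ is a multiplier of size $C$. Thus $\|\zeta w\|^2\le CV/b$ by (16).

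The functional $\Theta(p)=(\zeta w)(p)=(\eta\zeta w)(p)$ satisfies $|\Theta|\le C\|\zeta w\|$ by Lemma 4. With $z$ from (14), the vector $\tilde w=w-\zeta w+z$ is feasible and vanishes outside $B_R(0)$. By (15),
$$V_R-V\le\|z-\zeta w\|^2\le CV/b\le C\psi(R)V .$$

If $b<A(1/2)$, then $R$ is bounded by a constant. Use $\zeta=\eta$ instead, which equals one for $|x|\ge2$. Lemmas 2 and 4 give $\|\eta w\|+|\Theta|\le C\|w\|$. So $V_R-V\le CV\le C\psi(R)V$. This proves Theorem 1. ∎

For Corollary 1, the weights $w^{\rm D}$ of $\hat m^{\rm D}(x)$ are a convex combination of feasible weights, each with $\mathcal R\le V_{Lh}$. By convexity $\mathcal R(w^{\rm D})\le V_{Lh}$, which gives the first bound. The difference $y=w^{\rm D}-w^{\rm G}$ annihilates $\mathcal P_k$. By (A3) and (15),
$$E\Big(\sum y_iY_i\Big)^2\le M^2\Big\{Q(y)+\sum\lambda_iy_i^2\Big\}=M^2\{\mathcal R(w^{\rm D})-V\}.$$
The second bound follows. ∎

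### A.4. Proof of Theorem 2

First let $\lambda=0$ and let $L$ be large. Take $h=k+1$ and the design
$$\{\mathbf e_1+\mathbf j:\ \mathbf j\in\mathbb N_0^d,\ j_1+\dots+j_d\le k\}\cup\{T\mathbf e_1\},\qquad|T|=2Lh .$$
The first set lies in $B_h(0)$ and is unisolvent for $\mathcal P_k$. So (A2) holds, and the feasible local weights are unique. Identify the first axis with $\mathbb R$. The local error measure is then
$$e=\sum_{j=0}^{k+1}(-1)^j\binom{k+1}j\delta_j,$$
and $V_{Lh}=Q(e)$ is a positive constant.

Let $p_1,\dots,p_{k+1}$ be the univariate Lagrange polynomials for the nodes $1,\dots,k+1$, and put $e'=\delta_T-\sum p_j(T)\delta_j$. This measure is carried by the design and annihilates $\mathcal P_k$. Hence
$$V\le\min_tQ(e+te')=Q(e)-Q(e,e')^2/Q(e').\tag{17}$$

We have $Q(e')=-2\sum_jp_j(T)G(T-j)+O(|T|^{2k})$. In Newton's form of this sum, the $r$th term is $O(|T|^r)$ times an $r$th difference of $G$ near $T$. So $Q(e')\le C|T|^{2\nu}$ if $\nu\notin\mathbb Z$, and $Q(e')\le C|T|^{2k}\log|T|$ if $\nu\in\mathbb Z$.

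Let $\nabla$ denote the backward difference in this proof, and put $u=\nabla^{k+1}G$ and $H=\nu-k$. Then
$$Q(e,e')=u(T)-\sum_jp_j(T)u(j).$$
The sum is a polynomial in $T$, whose coefficient of $T^k$ is
$$c_1=\frac{\nabla^{2k+1}G(k+1)}{k!}=\frac1{k!}\int\mathcal B(t)\,G^{(2k+1)}(t)\,dt .$$
Here $\mathcal B$ is the B-spline with knots $-k,\dots,k+1$. The derivative $G^{(2k+1)}$ is a nonzero multiple of $\mathrm{sgn}(t)|t|^{2H-1}$, taken as a principal value if $H=0$. Since $\mathcal B$ is symmetric and unimodal about $1/2$, we have $\mathcal B(t)\ge\mathcal B(-t)$ for $t>0$, with strict inequality on $(k,k+1)$. Therefore $c_1\ne0$.

If $H=0$, then $u(T)=O(|T|^{k-1}\log|T|)$, so $|Q(e,e')|\ge c|T|^k$. The gain in (17) is at least $c/\log|T|$.

If $H>0$, then $u(T)\sim c_2\,\mathrm{sgn}(T)\,T^k|T|^{2H-1}$, where $c_2\ne0$ because $2\nu>k$. Choose the sign of $T$ so that $c_2\,\mathrm{sgn}(T)$ and $-c_1$ have the same sign. Then $|Q(e,e')|\ge c|T|^k(1+|T|^{2H-1})$, and the gain in (17) is at least
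$$c\big(|T|^{-2H}+|T|^{-2(1-H)}\big)\ge c|T|^{-2\alpha}.$$

This proves the theorem for $\lambda=0$ and $L\ge L_0$. The design for $L_0$ serves for $2\le L\le L_0$. The same two weight vectors give the bound, with $c/2$, for all small $\lambda>0$. Dilating the design reduces any given $\lambda>0$ to this case. ∎

### A.5. Proofs of Theorem 3 and Corollary 2

Put $N(u)=\mathcal E(u)+\sum\lambda_i^{-1}u(X_i)^2$, where a term with $\lambda_i=0$ stands for the constraint $u(X_i)=0$. For $u\in H^s$ and feasible $w$, the Cauchy–Schwarz inequality gives
$$u(0)^2=\{(\delta_0-w)(u)+w(u)\}^2\le\mathcal R(w)N(u).\tag{18}$$

The functions in $H^s$ that are supported in $B_R(0)$ and satisfy the constraints form a Hilbert space with squared norm $N$. Let $u_R$ represent evaluation at $0$ in this space, and let $U_R=u_R(0)=N(u_R)$.

**Lemma 5.** *For $R\ge2h$, $\ V_R/\{1+C\psi(R/h)\}\le U_R\le V$.*

*Proof.* The upper bound follows from (18). For the lower bound, let $Z_1,Z_2,\dots$ be dense outside $B_R(0)$, and add $Z_1,\dots,Z_J$ to the design as noiseless points. This changes neither $h$ nor $V_R$. Let $w^J$ be the new optimal weights and $e_J=\delta_0-w^J$. By Theorem 1, their risks decrease to a limit $v\ge V_R/\{1+C\psi(R/h)\}$.

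By (15), $\hat e_J$ converges in $L^2(|\xi|^{-2s}d\xi)$ to some $\hat e$, and $w_i^J\to w_i$ whenever $\lambda_i>0$. Put $w_i=0$ for the other original indices. Choose a unisolvent subset of the design, with Lagrange basis $p_j$, and define
$$u(y)=Q\Big(e,\ \delta_y-\sum_jp_j(y)\delta_{X_j}\Big).$$
This function is continuous and of polynomial growth, and $\hat u=|\xi|^{-2s}\hat e$ away from the origin. Also $f(u)=Q(e,f)$ for every finitely supported $f$ that annihilates $\mathcal P_k$.

The optimality conditions pass to the limit. They give $f(u)=\sum\lambda_iw_if_i$ for all finitely supported weights $f$ on the enlarged design that annihilate $\mathcal P_k$. So after subtracting an element of $\mathcal P_k$ from $u$, we have $u(X_i)=\lambda_iw_i$ and $u(Z_j)=0$ for all $i$ and $j$. Then $u$ is supported in $B_R(0)$, lies in $H^s$, and has $N(u)=Q(e)+\sum\lambda_iw_i^2=v$. Finally,
$$u(0)=Q(e,e_J)+\sum\lambda_iw_iw_i^J\longrightarrow v .$$
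Since $u(0)^2\le U_RN(u)$, we get $U_R\ge v$. ∎

*Proof of Theorem 3.* Write $\psi=\psi(R/h)$. Since $(\kappa^2+|\xi|^2)^{-s}\le|\xi|^{-2s}$, we have $V^\kappa\le V$ and $V_R^\kappa\le V_R$. By Theorem 1, it suffices to prove
$$V^\kappa\ge V/(1+C\psi).\tag{19}$$
Define a seminorm by
$$|u|_\kappa^2=(2\pi)^{-d}\int\{(\kappa^2+|\xi|^2)^s-|\xi|^{2s}\}|\hat u|^2d\xi.$$
The factor in braces is at most $C(\kappa^2|\xi|^{2s-2}+\kappa^{2s})$. If $u$ is supported in $B_r(0)$ and $\kappa r\le1$, Poincaré's inequality therefore gives $|u|_\kappa^2\le C(\kappa r)^2\mathcal E(u)$.

Let $r_j=2^{-j}R$ for $0\le j\le J$, where $2h\le r_J<4h$. The Hilbert spaces above are nested, so Lemma 5 gives
$$N(u_{r_j}-u_{r_{j+1}})=U_{r_j}-U_{r_{j+1}}\le C\psi(r_{j+1}/h)V .$$
Also $N(u_{r_J})\le V\le C\psi(r_J/h)V$, and $\psi(r_j/h)\le2^j\psi$ by (2). Summing the telescoping series,
$$|u_R|_\kappa\le C\sum_j2^{-j}(2^j\psi V)^{1/2}\le C(\psi V)^{1/2}.$$
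The Matérn analogue of (18) gives $V^\kappa\ge U_R^2/(U_R+|u_R|_\kappa^2)$. With Lemma 5, this proves (19).

Taking $R=1/\kappa$ in (19) shows that $V^\kappa\to V$ as $\kappa\to0$. Applying this to the truncated design shows that $V^\kappa_{Lh}\to V_{Lh}$. The lower bound now follows from Theorem 2. ∎

*Proof of Corollary 2.* Let $w$ be the local weights, $e=\delta_0-w$ and $u=G*e$. Then $\int|D^2u|^2=Q(e)$, and $e(\varphi)=\int D^2u:D^2\varphi$ for compactly supported $\varphi\in H^2$. Expanding the squares gives
$$\int|D^2(u-u_R)|^2+\sum_{\lambda_i>0}\lambda_i\{w_i-u_R(X_i)/\lambda_i\}^2=V_R-U_R .$$
By Lemma 5, $\int_{|y|>R}|D^2u|^2\le CVh/R$.

Let $\mathcal A=B_{2R}(0)\setminus B_R(0)$. Let $\chi$ be a smooth cutoff that equals one on $B_R(0)$, is supported in $B_{2R}(0)$, and has $|D^j\chi|\le CR^{-j}$. Write $m(y)=m_0(y)+\bar g\cdot y+\text{const}$, where $m_0$ and $\nabla m_0$ have mean zero on $\mathcal A$. By Poincaré's inequality on $\mathcal A$,
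$$|e(m_0)|=|e(\chi m_0)|\le Q(e)^{1/2}\|D^2m\|_{L^2(B_R)}+C(Vh/R)^{1/2}\|D^2m\|_{L^2(\mathcal A)}\le M\{Q(e)+CVh/R\}^{1/2}.$$
The Hessian of $\chi(y)\,\bar g\cdot y$ vanishes outside $\mathcal A$ and has $L^2$ norm at most $C|\bar g|R^{1/2}$. Since $V\le Ch$,
$$|e(\bar g\cdot y)|\le C(Vh)^{1/2}|\bar g|\le Ch|\bar g|.$$
The variance is at most $M^2\sum\lambda_iw_i^2$. Minkowski's inequality and Theorem 1 finish the proof. ∎

It remains to justify $V\asymp h$ in Remark 2. For the scale (5), the ball $B_{h/2}(0)$ contains fewer than $\lambda(h/2)^{-2\nu}$ design points. A smooth bump of height one supported there has $N(u)\le Ch^{-2\nu}$. So $V\ge ch^{2\nu}$ by (18), and the reverse bound is in Theorem 1.
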